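\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\xinit}{x_{\mathrm{init}}}

\title{A Short Proof of the Comparison Theorem for\\ Progressive Optimal Path Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A feedback controller learned from open-loop optimal paths may visit states that its training data do not represent. Zhang, Long, Hu, E and Han proposed Progressive Optimal Path Sampling (POPS) as a remedy. For a linear-quadratic regulator, they proved that the distribution mismatch and the excess cost of POPS are bounded independently of the horizon, while those of vanilla sampling and DAgger grow with it. Their proof computes the three closed-loop trajectories explicitly, evaluates several nested sums, and uses a differential inequality. In this paper, we give a short proof of the whole theorem, with the same constants. We follow one scalar quantity, which is constant along each training path and is averaged by least squares. The state and the excess cost are each a single integral of this quantity or of its square.

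\medskip
\noindent\textbf{Keywords:} Closed-loop optimal control, Distribution mismatch, Linear-quadratic regulator, Completion of squares.
\end{abstract}

\section{Introduction}

An optimal control problem is usually much easier to solve for one initial state than for all states at once. This suggests designing a closed-loop controller by supervised learning: compute many open-loop optimal paths, and regress the control on the time and the state. The fitted controller makes errors, however, and these move the system away from the training data. The gap between the states used in training and the states reached in deployment is called \textit{distribution mismatch}.

Zhang, Long, Hu, E and Han~\cite{pops} address this problem with Progressive Optimal Path Sampling (POPS), which restarts the open-loop solver, at successive times, from the states reached by the current controller. Their main theorem~\cite[Theorem~1]{pops} compares POPS with vanilla sampling and with DAgger~\cite{dagger} on a scalar linear-quadratic regulator (LQR) with noisy training paths. Its proof treats the three methods separately. For each one, it finds the closed-loop state and control in closed form and substitutes them into the cost. This leads to double sums for POPS, and to triple sums and a differential inequality for DAgger.

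We show that these calculations can be avoided. All optimal paths of the example are straight lines through one point, and we measure the error of any path by how far its tangent line misses that point. The contributions of this paper are the following.
\begin{itemize}
\item We prove every assertion of \cite[Theorem~1]{pops} from one averaging rule and two integral identities for the miss. The proof is self-contained.
\item We treat vanilla sampling and POPS by a single argument, which gives exact formulas for an arbitrary temporal grid.
\item We bound the cost of DAgger pointwise in time, and the variance of its state by one integral of a covariance. Its trajectory is never expanded in the noise variables.
\end{itemize}

\section{Preliminary}\label{sec:prelim}

The setting is that of \cite[Section~5 and Appendix~A]{pops}, in shorter notation.

\subsection{The LQR Example and the Learning Model}

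Fix positive integers $T$ and $N$. The dynamics and the cost are
\[
\dot x(t)=u(t),\qquad J=\frac1T\int_0^T u(t)^2\rmd t+x(T)^2 .
\]
Throughout, we write
\[
H=T+\frac1T,\qquad h(t)=H-t=\frac{T(T-t)+1}{T}.
\]
Thus $h$ decreases from $h(0)=H$ to $h(T)=1/T$, and $TH=T^2+1$. The optimal feedback is $u_o(t,x)=-x/h(t)$, as Section~\ref{sec:miss} will confirm.

When the open-loop solver is launched at time $k$ from the state $y$, it returns the perturbed path
\begin{equation}\label{eq:solver}
\hat u(t)=-\frac{y}{h(k)}+\epsilon Z,\qquad
\hat x(t)=\frac{h(t)}{h(k)}\,y+\epsilon(t-k)Z,\qquad k\le t\le T.
\end{equation}
Here $\epsilon>0$, and each call uses a new independent noise $Z\sim\mathcal N(m,\sigma^2)$. The learned controller has the form
\begin{equation}\label{eq:model}
u(t,x)=-\frac{x}{h(t)}+b(t),
\end{equation}
which is Model~1 of \cite{pops}. For each $t$, the value $b(t)$ minimizes the sum of $|\hat u(t)-u(t,\hat x(t))|^2$ over the paths that form the training data at time $t$.

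\subsection{Sampling Methods}

Let $\xi_1,\xi_2,\dots$ be independent standard normal initial states, independent of the noises. Each method calls the solver $NT$ times, in batches. We write $Z_{i,j}$ for the noise of path $j$ in batch $i$, and $\bar Z_i$ for the average noise of that batch.

\paragraph{Vanilla method and POPS.}
Given a grid $0=t_0<\dots<t_K=T$ and a batch size $M$, perform the following steps for $i=0,\dots,K-1$.
\begin{enumerate}
\item Run the current controller from $\xi_1,\dots,\xi_M$ over $[0,t_i]$. For $i=0$ there is nothing to run.
\item Launch the solver at time $t_i$ from the $M$ states reached.
\item Replace the training data on $[t_i,T]$ by these paths, keep the data on $[0,t_i)$, and refit.
\end{enumerate}
The vanilla method is the case $K=1$, $M=NT$. POPS is the case $K=T$, $t_i=i$, $M=N$.

\paragraph{DAgger.}
Launch batch $0$ at time $0$ from $\xi_1,\dots,\xi_N$, and fit a preliminary controller to it. Run this controller from the same initial states. For $k=1,\dots,T-1$, launch batch $k$ at time $k$ from the $N$ states reached then. The final controller is fitted, at time $t$, to all batches $k\le t$.

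\section{Proposed Method: Averaging the Miss}\label{sec:miss}

For a path $x$ with control $u=\dot x$, define its \textit{miss} by
\[
c(t)=x(t)+h(t)u(t).
\]
This is the position that the path would reach at time $H$ if it kept its present velocity. We need to know how the miss is learned, and how it determines the state and the cost.

\paragraph{Learning.}
The training path \eqref{eq:solver} has the constant miss $\hat c=\epsilon h(k)Z$, whatever its launch state. Every trajectory of the controller \eqref{eq:model} has the miss $c=hb$. The regression residual is $\hat u-u(t,\hat x)=(\hat c-c)/h$, and a sum of squared deviations is minimized at the mean. Hence the learned controller satisfies
\begin{equation}\label{eq:average}
c(t)=\text{the average of $\epsilon h(k)Z$ over the training paths at time $t$}.
\end{equation}
In particular, a learned miss depends only on the noises.

\paragraph{State and cost.}
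Since $\dot h=-1$, we have, almost everywhere,
\[
\frac{\mathrm d}{\mathrm dt}\,\frac xh=\frac{c}{h^2},\qquad
u^2+\frac{\mathrm d}{\mathrm dt}\,\frac{x^2}{h}=\Big(u+\frac xh\Big)^2=\frac{c^2}{h^2}.
\]
Integrating, and using $h(T)=1/T$, gives
\begin{align}
x(t)&=\frac{h(t)}{H}\,x(0)+h(t)\int_0^t\frac{c(r)}{h(r)^2}\rmd r,\label{eq:state}\\
J&=\frac{x(0)^2}{TH}+\frac1T\int_0^T\frac{c(r)^2}{h(r)^2}\rmd r.\label{eq:cost}
\end{align}
So the feedback $u_o$, whose miss is zero, is optimal, and the last term of \eqref{eq:cost} is the excess cost. The only integral that we shall evaluate is
\begin{equation}\label{eq:weight}
\int_k^t\frac{\mathrm dr}{h(r)^2}=\frac{t-k}{h(k)h(t)} .
\end{equation}

\section{Related Work}

\paragraph{Analysis of adaptive sampling.}
The example and Theorem~\ref{thm:main} are due to Zhang et al.~\cite{pops}, whose proof is the only earlier one that we know. It derives a formula equivalent to \eqref{eq:average} for each of the three methods. We also keep its lower bound for the variance of the DAgger data, including the second inequality of \eqref{eq:means} for $a=t$, and its use of $h(k)\le H$ to bound a covariance. The simplification lies in passing from the learned miss to the conclusions through \eqref{eq:state} and \eqref{eq:cost}. The principle that training forward in time makes the training and deployment distributions agree at the restart times comes from the forward training algorithm of Ross and Bagnell~\cite{forward}; see \cite{ahn} for its use in model predictive control. Hu et al.~\cite{hu} develop a variant of POPS that selects the restart times automatically.

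\paragraph{Completion of squares.}
Identity \eqref{eq:cost} is the classical completion of squares of linear-quadratic control. It plays the role of the performance difference lemma in reinforcement learning~\cite{kakade}; see \cite{wang} for completion of squares as a way to compare policies. The name ``miss'' is borrowed from the zero-effort miss of guidance theory~\cite{zarchan}, which is a similar extrapolation.

\section{Theoretical Analysis on the LQR Example}\label{sec:theorem}

Let $u_v$, $u_d$ and $u_p$ be the final controllers of the vanilla method, DAgger and POPS. For $s\in\{o,v,d,p\}$, let $x_s$ be the trajectory of $u_s$ with $x_s(0)=\xinit$, and let $J_s$ be its cost. For $s\in\{v,d,p\}$, let $\hat x^s(t)$ be a state drawn uniformly from the final training data at time $t$. Expectations and variances are taken over all the randomness, including that of training.

\paragraph{Comparison results.}
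The first part of the theorem compares the states used in training with the states reached in deployment. The second part compares the learned controllers with the optimal one. The proof is in Appendix~\ref{app:proof}.

\begin{thm}[Zhang, Long, Hu, E and Han]\label{thm:main}
In the setting of Section~\ref{sec:prelim}, the following hold.
\begin{enumerate}
\item \textbf{Distribution difference:} Let $\xinit$ be standard normal and independent of all the $\xi_j$ and $Z_{i,j}$. For $0\le t\le T$, we have $\E\hat x^v(t)=\E x_v(t)$, $\E\hat x^p(t)=\E x_p(t)$, and
\begin{align*}
|\Var(\hat x^v(t))-\Var(x_v(t))|&=\epsilon^2\sigma^2\Big(1-\frac1{NT}\Big)t^2,\\
\Var(\hat x^d(t))-\Var(x_d(t))&\ge\epsilon^2\sigma^2\Big(\frac{t^2}{3}-\frac{2t}{N}\Big),\\
|\Var(\hat x^p(t))-\Var(x_p(t))|&\le\epsilon^2\sigma^2 .
\end{align*}
\item \textbf{Performance difference:} For every deterministic $\xinit$,
\begin{align*}
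\E J_v-J_o&=(T^2+1)\Big(m^2+\frac{\sigma^2}{NT}\Big)\epsilon^2,\\
\E J_d-J_o&\ge\Big(\frac{T^2m^2}{4}+\frac{T\sigma^2}{3N}\Big)\epsilon^2,\\
\E J_p-J_o&\le3\Big(m^2+\frac{\sigma^2}{N}\Big)\epsilon^2 .
\end{align*}
\end{enumerate}
\end{thm}

\section{Conclusion and Future Work}

In this work, we reduce the comparison of the three methods to the averaging rule \eqref{eq:average}. A path launched at time $k$ has a miss proportional to $h(k)$, and the cost weights the squared miss at time $t$ by $1/h(t)^2$. Old paths are therefore expensive near the terminal time. The vanilla method uses only the oldest paths, DAgger keeps them in its average, and POPS discards them.

The proof uses only independence and the first two moments, so normality is unnecessary. It also covers other grids. For example, if $h(t_i)=H(T^2+1)^{-i/K}$, then the sum in \eqref{eq:gridcost} below equals $(T^2+1)^{1/K}$, which is at most $2$ once $K\ge\log_2(T^2+1)$. On the other hand, \eqref{eq:average} relies on the feedback gain being known. It would be interesting to find a similar argument when the gain is learned too, as in Model~2 of \cite{pops}.

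\appendix

\section{Proof of the Theorem in Section~\ref{sec:theorem}}\label{app:proof}

\subsection{Vanilla Sampling Method and POPS}

Take any grid and any batch size $M$. Let $x$, $J$ and $c$ be the trajectory from $\xinit$, the cost and the miss of the final controller. Put $I_i=[t_i,t_{i+1})$, with the last interval closed at $T$. The final data on $I_i$ consist of batch $i$, so \eqref{eq:average} gives
\begin{equation}\label{eq:gridmiss}
c(t)=\epsilon h(t_i)\bar Z_i,\qquad t\in I_i .
\end{equation}

\paragraph{Distribution Difference.}
The data on $[0,t_i)$ do not change at stage $i$ or later. Hence the controller that produces the launch states of batch $i$ agrees with the final controller on $[0,t_i)$, and these states are given by \eqref{eq:state} at time $t_i$ with $x(0)=\xi_j$. Fix $t\in I_i$ and put $W=h(t)\int_0^{t_i}c(r)h(r)^{-2}\rmd r$. By \eqref{eq:solver} for the training paths, and by \eqref{eq:state}, \eqref{eq:weight} and \eqref{eq:gridmiss} for $x$,
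\[
\hat x_j(t)=\frac{h(t)}{H}\,\xi_j+W+\epsilon(t-t_i)Z_{i,j},\qquad
x(t)=\frac{h(t)}{H}\,\xinit+W+\epsilon(t-t_i)\bar Z_i .
\]
Since $W$ depends only on the noises of earlier batches, the three terms of each sum are independent. The $\hat x_j(t)$ have a common law, which is therefore the law of a uniformly drawn training state $\hat x(t)$. Comparing term by term, we get
\[
\E\hat x(t)=\E x(t),\qquad
\Var(\hat x(t))-\Var(x(t))=\epsilon^2\sigma^2\Big(1-\frac1M\Big)(t-t_i)^2 .
\]
For the vanilla method, $t_i=0$ and $M=NT$. For POPS, $0\le t-t_i\le1$. This proves both claims.

\paragraph{Performance Difference.}
Insert \eqref{eq:gridmiss} into \eqref{eq:cost}, and apply \eqref{eq:weight} on each $I_i$:
\begin{equation}\label{eq:gridcost}
\E J-J_o=\epsilon^2\Big(m^2+\frac{\sigma^2}{M}\Big)\sum_{i=0}^{K-1}\frac{t_{i+1}-t_i}{T}\cdot\frac{h(t_i)}{h(t_{i+1})}.
\end{equation}
For the vanilla method, the sum is $h(0)/h(T)=T^2+1$. For POPS, the ratio $h(i)/h(i+1)=1+1/h(i+1)$ is at most $2$ for $i\le T-2$, and equals $T+1$ for $i=T-1$. So the sum is at most $(2(T-1)+T+1)/T<3$.

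\subsection{DAgger}

Let $n=n(t)=\min(\lfloor t\rfloor+1,T)$ be the number of batches in use at time $t$, so that $n-1\le t\le n\le T$. By \eqref{eq:average}, the final miss is
\[
c(t)=\frac{\epsilon}{n}\sum_{k<n}h(k)\bar Z_k ,
\]
where sums start at $k=0$. The $\bar Z_k$ are independent with variance $\sigma^2/N$, so
\begin{equation}\label{eq:cov}
\Cov(c(r),c(\tau))=\frac{\epsilon^2\sigma^2}{N\,n(\tau)}\cdot\frac1{n(r)}\sum_{k<n(r)}h(k)^2,\qquad r\le\tau .
\end{equation}
We also use, for $a=t$ and for $a=H$, the inequalities
\begin{equation}\label{eq:means}
\frac1n\sum_{k<n}(a-k)\ge\frac a2,\qquad
\frac1n\sum_{k<n}(a-k)^2\ge\frac{a^2}{3}\qquad(a\ge n-1).
\end{equation}
Indeed, with $i=n-1$, the left sides exceed the right sides by $(a-i)/2$ and by $(a-i)(2a-i)/3+i/6$, respectively.

\paragraph{Distribution Difference.}
Apply \eqref{eq:state} to the preliminary controller. It shows that path $j$ of batch $k$ is launched from $h(k)\xi_j/H$ plus a function of the noises of earlier batches. By \eqref{eq:solver} and independence, this path has variance at least $h(t)^2/H^2+\epsilon^2\sigma^2(t-k)^2$ at time $t$. The variance of a mixture is at least the average of the variances of its components, so \eqref{eq:means} with $a=t$ gives
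\[
\Var(\hat x^d(t))-\frac{h(t)^2}{H^2}\ge\frac{\epsilon^2\sigma^2t^2}{3}.
\]
Since $h(k)\le H$ and $n(\tau)\ge\tau$, the covariance \eqref{eq:cov} is at most $\epsilon^2\sigma^2H^2/(N\tau)$ for $\tau>0$. Hence \eqref{eq:state} gives
\begin{align*}
\Var(x_d(t))-\frac{h(t)^2}{H^2}
&=2h(t)^2\int_0^t\!\!\int_0^\tau\frac{\Cov(c(r),c(\tau))}{h(r)^2h(\tau)^2}\rmd r\rmd\tau\\
&\le\frac{2\epsilon^2\sigma^2}{N}\int_0^t\frac{h(t)}{h(\tau)}\cdot\frac{Hh(t)}{h(\tau)^2}\rmd\tau
\le\frac{2\epsilon^2\sigma^2t}{N}.
\end{align*}
Both inequalities use \eqref{eq:weight}, and the second also uses $h(t)\le h(\tau)$. Subtracting this estimate from the previous one proves the claim.

\paragraph{Performance Difference.}
Use \eqref{eq:means} with $a=H$, \eqref{eq:cov} with $r=\tau=t$, and $n\le T$. At every time $t$, we obtain
\[
\E[c(t)^2]=(\E c(t))^2+\Var(c(t))\ge\epsilon^2H^2\Big(\frac{m^2}{4}+\frac{\sigma^2}{3NT}\Big).
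\]
By \eqref{eq:weight}, $\frac1T\int_0^Th(r)^{-2}\rmd r=T/H$. Therefore \eqref{eq:cost} and $TH\ge T^2$ yield
\[
\E J_d-J_o\ge\epsilon^2\,TH\Big(\frac{m^2}{4}+\frac{\sigma^2}{3NT}\Big)\ge\Big(\frac{T^2m^2}{4}+\frac{T\sigma^2}{3N}\Big)\epsilon^2 .
\]
This completes the proof of Theorem~\ref{thm:main}. \qed

\end{document}
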